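\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{framed}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\cng}{cong}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimum Flooding Time under Coordinated Mobility: The Cost of Time Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how quickly a packet can be flooded in a mobile network when the stationary statistics are prescribed and the dynamics may be chosen freely. For every stationary, reversible Markov evolving graph (MEG), we show that the mean delivery time between two nodes is at least half their effective resistance, where the conductance of a link is its stationary probability. No independence or mixing is assumed, and the constant $1/2$ is best possible. For given link probabilities, the least mean delivery time over reversible MEGs equals, within a factor of $3$, the least length plus energy of a unit flow. Without reversibility the same holds, within a factor of $5$, with congestion in place of energy. We also consider a cell partitioned network with $N$ nodes and cell area $cN^{-\alpha}$, $\alpha>1$, under any stationary Markovian joint motion whose positions in each slot are independent and uniform. With $\tau=N^{\alpha-1}/c$, the mean flooding time is $(2+o(1))\tau\ln N$ under IID mobility. We show that its infimum is $(\min\{\alpha-1,1\}+o(1))\tau\ln N$ over reversible motions and $\Theta(\tau)$ over all motions.
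\end{abstract}

\section{Introduction}
\label{sec:intro}
We study the least flooding time that mobility can provide. Fast moving networks are often described by the independent and identically distributed (IID) mobility model, in which all positions are redrawn in every slot~\cite{neely}. Talak, Karaman, and Modiano~\cite{talak} used it to analyze broadcast among $N$ aerial vehicles in a unit square divided into cells of area $cN^{-\alpha}$. They showed that for $\alpha\ge1$ the minimum broadcast delay has order $N^{\alpha-1}\log N$. Their analysis views the network as a Markov evolving graph (MEG), and bounds the flooding time through its stationary distribution.

Many dynamics share one stationary distribution, and vehicles can coordinate their motion. This raises a question. Is IID mobility the fastest dynamics with its stationary distribution? More generally, what limit does the stationary distribution of an MEG place on the speed of flooding?

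The answer depends on whether the dynamics is time reversible. For reversible MEGs we prove
\begin{equation}
\label{eq:main}
\E[T_{s,d}]\ \ge\ \tfrac12 R(s,d).
\end{equation}
Here $T_{s,d}$ is the time that flooding takes to carry a packet from $s$ to $d$, and $R(s,d)$ is the effective resistance when each link has conductance equal to its stationary probability. The links may be driven by a hidden state of any finite size, and may depend on each other in any way.

A refinement of~\eqref{eq:main} is tight, up to a factor of $3$, for every choice of link probabilities. The best reversible delivery time is of the order of $F_2(s,d)$, the least length plus energy of a unit flow from $s$ to $d$. Without reversibility it is of the order of $F_\infty(s,d)$, the least length plus congestion. The best reversible time to flood all nodes, from the worst source, is $\max_{s,d}F_2(s,d)$ up to a factor $O(\log^2N)$.

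For the cell partitioned network with $\alpha>1$ we prescribe the entire joint law of the positions in a slot, and find the exact leading constant for reversible mobility. Reversible coordination can beat IID mobility by the factor $2/\min\{\alpha-1,1\}$, and asymptotically by no more. In particular, for $\alpha>1$ the order of the delay lower bound of~\cite{talak} holds for every reversible mobility with this law. Without reversibility the $\log N$ factor can be removed. Table~\ref{tbl} lists the results.

\begin{table}
\caption{Least Mean Flooding and Delivery Times}
\label{tbl}
\begin{center}
\begin{tabular}{lll}
\hline
\multicolumn{3}{c}{\textbf{Cell network, $\alpha>1$, $\tau\sim N^{\alpha-1}/c$: all nodes}}\\
\hline
IID & $(2+o(1))\tau\ln N$ & App.~\ref{app:iid}\\
Reversible & $(\min\{\alpha-1,1\}+o(1))\tau\ln N$ & Thms.~\ref{thm:cell_lb},~\ref{thm:cell_ub}\\
Unrestricted & $\Theta(\tau)$ & Thms.~\ref{thm:cell_lb},~\ref{thm:cyclic}\\
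\hline
\multicolumn{3}{c}{\textbf{Given link probabilities: from $s$ to $d$}}\\
\hline
Reversible & between $F_2/3$ and $F_2$ & Thm.~\ref{thm:pair}\\
Unrestricted & between $F_\infty/5$ and $F_\infty$ & Thm.~\ref{thm:pair}\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Previous Work}
General results on flooding in MEGs have mostly been upper bounds. They use expansion of the stationary graph~\cite{cmps}, the probability that a fixed set has a neighbor~\cite{talak}, the mixing time~\cite{cst}, or strong stationary times~\cite{bonasorte}. The delay lower bound of~\cite{talak} uses independence between slots. Correlated group motion is known to change the unicast throughput--delay tradeoff~\cite{ciullo}. We know of no earlier work that minimizes the flooding time over all dynamics with given stationary statistics.

The closest result to~\eqref{eq:main} is due to Lyons, Pemantle, and Peres~\cite{lpp}. They proved that the mean first-passage time with independent exponential edge weights is at least the effective resistance. This corresponds to links that appear as independent Poisson processes. Our bound replaces both independence and lack of memory by reversibility, and the factor $2$ that it loses is unavoidable. Effective resistance also gives the commute time of a random walk~\cite{chandra}. Unlike a random walk, however, flooding is not itself a reversible process.

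Aldous~\cite{aldous} showed that, under weak conditions, a stationary reversible chain cannot visit all its states more than a constant factor faster than IID sampling. Our Lemma~\ref{lem:cover} is a bound of this kind for overlapping sets of states, with a sharp constant. Its proof adapts the classical fact that hitting times of reversible chains are mixtures of exponentials~\cite{af}.

The constant $2$ for IID mobility is the slotted form of a known result for the complete graph~\cite{janson}. Optimizing a chain with a given stationary law, and gaining by giving up reversibility, are familiar for mixing times~\cite{bdx,dhn,clp}. Our formula for unrestricted MEGs is a stationary version of the temporally repeated flows of Ford and Fulkerson~\cite{ff}, and is included for comparison. The proof of Theorem~\ref{thm:all} uses the repeated merging of terminals from bicriteria network design~\cite{marathe}.

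\subsection{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:limits} the lower bounds. Section~\ref{sec:meg} constructs fast MEGs with given link probabilities. Sections~\ref{sec:rev} and~\ref{sec:cyclic} construct fast mobility models for the cell network, with and without reversibility. Section~\ref{sec:conclusion} concludes, and three proofs are in the Appendix.

\section{System Model}
\label{sec:model}
An MEG on $[N]=\{1,\dots,N\}$ consists of a stationary Markov chain $(X_t)_{t\ge0}$ on a finite set, with kernel $P$ and stationary law $\pi>0$, and an undirected graph $G(x)$ on $[N]$ for each state $x$. As in the hidden chain models of~\cite{cst}, the state may contain more than the graph. The MEG is \emph{reversible} if $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$.

In flooding from $s$, only $s$ is informed at first. In slot $t\ge1$, all neighbors in $G(X_t)$ of previously informed nodes become informed. Let $T_{s,d}$ be the slot in which $d\ne s$ is informed, and let
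\begin{equation*}
T_s=\max_{d\neq s} T_{s,d},\qquad \overline T=\max_s\E[T_s].
\end{equation*}
No scheme delivers a packet sooner than flooding does. Hence, for arrivals independent of the MEG, lower bounds on $\E[T_s]$ also bound the average broadcast delay. Our upper bounds concern a single packet.

We do not require irreducibility, but requiring it would change none of the infima below. To see this, redraw the state from $\pi$ with probability $\eta$ in every slot. This preserves $\pi$ and reversibility. Suppose a delivery or flooding time had mean $m$, and restart the flooding at each redraw. An attempt has mean length at most $m$ and fails with probability at most $\eta m$. The new mean is therefore at most $m/(1-\eta m)$, which tends to $m$ as $\eta\to0$.

\emph{Flows.} The \emph{link probabilities} are $p_e=\prob{e\in G(X_0)}$. Sums over $e$ run over the links with $p_e>0$, which we assume form a connected graph. Orient each link arbitrarily, and write $\nabla f(e)=f(v)-f(u)$ for $e=(u,v)$. The length, energy, and congestion of a real vector $\theta=(\theta_e)$ are
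\begin{gather*}
\len(\theta)=\sum_e|\theta_e|,\qquad \en(\theta)=\sum_e\theta_e^2/p_e,\\
\cng(\theta)=\max_e|\theta_e|/p_e.
\end{gather*}
With minima taken over unit flows from $s$ to $d$, the effective resistance is $R(s,d)=\min\en(\theta)$, and we set
\begin{align*}
F_2(s,d)&=\min\,[\len(\theta)+\en(\theta)],\\
F_\infty(s,d)&=\min\,[\len(\theta)+\cng(\theta)].
\end{align*}

\emph{Cell network.} There are $C$ cells of area $a_N=1/C\sim cN^{-\alpha}$, where $c>0$ and $\alpha>1$ are fixed. Put $\tau=1/(Na_N)$. A \emph{uniform mobility model} is an MEG whose state determines the cell of every node, such that under $\pi$ the vector of cells is uniform on $[C]^N$. Two nodes are linked when they share a cell.

In any one slot such a model has the same positions, in law, as IID mobility. Reversible examples include IID mobility and independent symmetric random walks on the cells. Models in which nodes keep a heading, such as random waypoint, are usually not reversible. As in the IID model, we place no limit on node speed.

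\section{Fundamental Limits: Resistance and Minimum Delay}
\label{sec:limits}
We prove one lower bound for general MEGs and one for the cell network.

\subsection{Resistance}
\begin{framed}
\begin{theorem}
\label{thm:res}
In a reversible MEG with $m=\E[T_{s,d}]<\infty$, there is a unit flow $\theta$ from $s$ to $d$ with
\begin{equation}
\label{eq:flow}
\len(\theta)\le m\quad\text{and}\quad \en(\theta)\le 2m.
\end{equation}
In particular, $m\ge R(s,d)/2$ and $m\ge F_2(s,d)/3$.
\end{theorem}
\end{framed}

The difficulty is that the informed set is correlated with the state, so links could tend to appear just where they are needed. We order the nodes along a potential and follow the furthest informed node. Reversibility then bounds the mean square of the time that each link saves.

\begin{IEEEproof}
Write $\pi(u)=\sum_x\pi(x)u(x)$ and $\ip uv=\pi(uv)$. The kernel $P$ is self-adjoint for this inner product. Let $f:[N]\to\mathbb R$ satisfy $f(s)\le f(v)\le f(d)$ for all $v$. In Steps 1--3 we find $z\ge0$ with $\len(z)\le m$, $\en(z)\le2m$, and
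\begin{equation}
\label{eq:dual}
f(d)-f(s)\le\sum_e z_e|\nabla f(e)|.
\end{equation}

\emph{Step 1: The front.} Number the nodes so that $f$ is nondecreasing, $s=1$, and $d=N$. Let $\psi_x(k)$ be the largest node that lies in $\{1,\dots,k\}$ or has a neighbor there in $G(x)$. Consider a front that moves from $k$ to $\psi_{X_t}(k)$ in slot $t$. Let $g_k(x)$ be the mean time it takes to get from $k$ to $N$, given $X_0=x$.

Since $\psi_x$ is nondecreasing, $g_1\ge\dots\ge g_N=0$. No informed node is ever ahead of the front started at $1$, so $\pi(g_1)\le m$. Define $h_k(x)=g_{\psi_x(k)}(x)$, $\Delta_k=g_k-g_{k+1}\ge0$, and
\begin{equation}
\label{eq:mu}
\mu_k(x)=g_k(x)-h_k(x)=\sum_{k\le j<\psi_x(k)}\Delta_j(x).
\end{equation}
Thus $h_N=\mu_N=0$. Conditioning on the first slot, and then averaging over $\pi$, gives
\begin{equation}
\label{eq:step}
g_k=1+Ph_k,\qquad \pi(\mu_k)=1\qquad(k<N).
\end{equation}

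\emph{Step 2: An energy inequality.} We claim that
\begin{equation}
\label{eq:Q}
Q:=\sum_{k<N}\ip{\Delta_k}{\mu_k+\mu_{k+1}}\le2\pi(g_1).
\end{equation}
Expanding the definitions gives
\begin{multline*}
\Delta_k(\mu_k+\mu_{k+1})=g_k\mu_k-g_{k+1}\mu_{k+1}\\
+(g_{k+1}h_k-g_kh_{k+1}).
\end{multline*}
The last bracket vanishes for $k=N-1$. For $k<N-1$ its mean is $\pi(h_k)-\pi(h_{k+1})$, by~\eqref{eq:step} and $\ip{Ph_{k+1}}{h_k}=\ip{Ph_k}{h_{k+1}}$. Summing over $k$, we get
\begin{equation}
\label{eq:Q2}
Q\le\ip{g_1}{\mu_1}+\pi(h_1).
\end{equation}
Let $u=(I-P)h_1=1-\mu_1$. Since $\pi(u)=0$,
\begin{equation*}
\ip{g_1}{\mu_1}=\pi(g_1)-\ip{Ph_1}{u}.
\end{equation*}
Substituting $h_1=u+Ph_1$ and using self-adjointness,
\begin{equation*}
\ip{Ph_1}{u}=\ip{Pu}{u}+\ip{Ph_1}{(I-P)Ph_1}.
\end{equation*}
The last term is nonnegative. Also $\ip{Pu}{u}=\ip{P\mu_1}{\mu_1}-1\ge-1$, because $\mu_1\ge0$. So~\eqref{eq:Q2} gives $Q\le\pi(g_1)+1+\pi(h_1)=2\pi(g_1)$.

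\emph{Step 3: Charging the links.} Fix a state $x$. A link $\{a,b\}$ of $G(x)$ \emph{covers} $j$ if $a\le j<b$. Assign each covered $j$ to a covering link whose lower endpoint is smallest, and call that endpoint $a_x(j)$. Let $B_e(x)$ be the set of indices assigned to $e$, which is empty if $e\notin G(x)$. Put
\begin{equation*}
y_e(x)=\sum_{j\in B_e(x)}\Delta_j(x),\qquad z_e=\pi(y_e).
\end{equation*}
The sets $B_e(x)$ are disjoint. Hence $\sum_ey_e\le g_1$ and $\len(z)\le m$.

If $k\in B_e(x)$ and $b$ is the upper endpoint of $e$, then $\psi_x(k+1)\ge\psi_x(k)\ge b$. By~\eqref{eq:mu}, at the state $x$,
\begin{equation*}
\mu_k+\mu_{k+1}\ge\Delta_k+2\sum_{j\in B_e,\ j>k}\Delta_j.
\end{equation*}
Multiplying by $\Delta_k$ and summing over $k\in B_e$ turns the right side into $y_e^2$. Therefore $\sum_e\pi(y_e^2)\le Q\le2m$. Since $y_e$ vanishes outside an event of probability $p_e$, Cauchy--Schwarz gives $z_e^2\le p_e\pi(y_e^2)$. Thus $\en(z)\le2m$.

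Finally, $k\le j<\psi_x(k)$ holds exactly when $j$ is covered and $a_x(j)\le k\le j$. By~\eqref{eq:mu},
\begin{align*}
&\sum_{k<N}[f(k+1)-f(k)]\,\mu_k(x)\\
&\qquad=\sum_{j\text{ covered}}\Delta_j(x)\,[f(j+1)-f(a_x(j))]\\
&\qquad\le\sum_ey_e(x)\,|\nabla f(e)|.
\end{align*}
Averaging over $\pi$ and using $\pi(\mu_k)=1$ proves~\eqref{eq:dual}.

\emph{Step 4: Duality.} The vectors $\theta$ that satisfy~\eqref{eq:flow} form a compact convex set, and so do their vectors of net inflows at the nodes. Suppose that none of them is a unit flow from $s$ to $d$. By separation there is an $f$ with
\begin{equation*}
f(d)-f(s)>\sum_e\theta_e\nabla f(e)
\end{equation*}
for all such $\theta$. Taking $\theta=0$ shows that $f(d)>f(s)$. The signs of the $\theta_e$ are free, so $f(d)-f(s)>\sum_ez_e|\nabla f(e)|$ for every $z\ge0$ that satisfies~\eqref{eq:flow}. Truncating $f$ to $[f(s),f(d)]$ increases no $|\nabla f(e)|$, and we obtain a contradiction with~\eqref{eq:dual}.
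\end{IEEEproof}

The constant $1/2$ cannot be improved. Take a path on $[N]$ and three states $o,a,b$ with probabilities $1-2p,p,p$. The odd links are present in state $a$, the even links in state $b$, and none in state $o$. With probability $\eta$ the state is redrawn from $\pi$. Otherwise $a$ and $b$ are exchanged and $o$ is kept. This chain is reversible. Let $H$ be the mean time from $a$ to $b$, and let $H_\pi$ be the mean time to $b$ from a state drawn from $\pi$. Then
\begin{equation*}
H=1+\eta H_\pi,\quad H_\pi=pH+(1-2p)(1/\eta+H_\pi),
\end{equation*}
so $H=1/((2-\eta)p)$. Every link after the first takes mean time $H$ to cross, while $R(1,N)=(N-1)/p$. Thus $\E[T_{1,N}]/R(1,N)\to1/(2-\eta)$ as $N\to\infty$, and $\eta>0$ is arbitrary.

Theorem~\ref{thm:res} also gives a counterpart to the upper bound $O(\sum_h1/p(h))$ of~\cite[Theorem~4]{talak}. Let $s\in S_1\subsetneq\dots\subsetneq S_n$ and $d\notin S_n$. Suppose that for $i<n$ every possible link leaving $S_i$ ends in $S_{i+1}$. Then every reversible MEG satisfies
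\begin{equation*}
\E[T_{s,d}]\ge\frac12\sum_{i=1}^n\frac{1}{\prob{\text{some link of }G(X_0)\text{ leaves }S_i}}.
\end{equation*}
Indeed, merging each of the layers $S_1,S_2\setminus S_1,\dots,[N]\setminus S_n$ into one node only speeds up flooding, and leaves an MEG on a path. The upper bound, in contrast, needs an assumption such as independence between slots. If the graphs $G(x)$ are disconnected, the kernel $(1-\eta)I+\eta P$ has the same $\pi$ and floods arbitrarily slowly as $\eta\to0$.

\subsection{Minimum Delay in the Cell Network}
In the cell network $p_e=a_N$ for every pair, so $R(s,d)=2\tau$. The extra logarithm in the flooding time comes from the last node to meet anyone. The next lemma shows that reversible dynamics cannot avoid this wait.

\begin{framed}
\begin{lemma}
\label{lem:cover}
Let $A_1,\dots,A_n$ be sets of states of a stationary reversible chain. Suppose that $\pi(A_i)\le p<1$ for all $i$, and that
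\begin{equation*}
\frac1{n^2}\sum_{i,j=1}^n\pi(A_i\cap A_j)\le pe^{-\ell}
\end{equation*}
for some $\ell\ge20$. Let $T$ be the least $t$ such that $\{X_1,\dots,X_t\}$ meets every $A_i$. Then
\begin{equation*}
p\,\E[T]\ge(1-p)^2(\ell-6\ln\ell-1)-1.
\end{equation*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:cell_lb}
Let $\alpha>1$. In every uniform mobility model, $\E[T_s]\ge\tau/2$ for every $s$. If the model is reversible, then
\begin{equation*}
\E[T_s]\ge(\min\{\alpha-1,1\}-o(1))\,\tau\ln N,
\end{equation*}
where the $o(1)$ term depends on neither the model nor $s$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Let $A_i$ be the set of states in which node $i$ is not alone in its cell. Then $\pi(A_i)\le Na_N=1/\tau=:p$. By stationarity and the union bound, $\prob{T_s\le t}\le t\pi(A_s)\le t/\tau$. Summing $\prob{T_s>t}$ over $t\ge0$ gives the first claim.

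Flooding is not complete until every $A_i$ with $i\ne s$ has been visited. For $i\neq j$, on $A_i\cap A_j$ either $i$ and $j$ share a cell, or they share cells with two different further nodes. Hence
\begin{equation*}
\pi(A_i\cap A_j)\le a_N+N^2a_N^2=p(1/N+p).
\end{equation*}
Including the terms $i=j$, Lemma~\ref{lem:cover} applies for large $N$ with $n=N-1$ and $e^{-\ell}=3/N+p$. Since $p\to0$ and $\ell=\min\{\alpha-1,1\}\ln N+O(1)$, the second claim follows.
\end{IEEEproof}

\section{Fastest Markov Evolving Graphs}
\label{sec:meg}
We now show that Theorem~\ref{thm:res} is the only obstacle to fast delivery, up to a constant. In this section only the link probabilities are prescribed, and the joint law of the links is free.

It is enough to build MEGs whose link probabilities are at most $p_e$. Any deficit can be made up by adding links independently in every slot, which preserves reversibility and only helps flooding. We also use the following observation. If a random variable is drawn once and kept as part of the state, and the slots are IID given this variable, then the MEG is reversible.

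\begin{framed}
\begin{theorem}
\label{thm:pair}
Fix link probabilities $(p_e)$ and nodes $s\ne d$. Over reversible MEGs with these link probabilities,
\begin{equation}
\label{eq:pair_rev}
\tfrac13F_2(s,d)\le\inf\E[T_{s,d}]\le F_2(s,d).
\end{equation}
Over all MEGs with these link probabilities,
\begin{equation}
\label{eq:pair_all}
\tfrac15F_\infty(s,d)\le\inf\E[T_{s,d}]\le F_\infty(s,d).
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
The lower bound in~\eqref{eq:pair_rev} is Theorem~\ref{thm:res}. For the upper bounds, let $\theta$ be a minimizing flow. It has no directed cycle, since cancelling one would reduce its length and increase no $|\theta_e|$. So there is a random simple path $\Gamma$ from $s$ to $d$ with $\prob{e\in\Gamma}=|\theta_e|$. Draw $\Gamma$ once and keep it.

For~\eqref{eq:pair_rev}, let each $e\in\Gamma$ appear independently in every slot with probability $q_e=\min\{1,p_e/|\theta_e|\}$. The link probabilities are at most $p_e$, and
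\begin{equation*}
\E[T_{s,d}]\le\sum_{e:\theta_e\neq0}|\theta_e|/q_e\le\len(\theta)+\en(\theta).
\end{equation*}

For~\eqref{eq:pair_all}, let $n=\lceil\cng(\theta)\rceil$. Run a counter modulo $n$ that starts at a uniform value and increases by one in every slot. The $i$th link of $\Gamma$ is present when the counter is congruent to $i$. The link probabilities are $|\theta_e|/n\le p_e$. Also $T_{s,d}\le n-1+|\Gamma|$, whose mean is at most $\cng(\theta)+\len(\theta)$.

For the lower bound in~\eqref{eq:pair_all}, let $m=\E[T_{s,d}]$ and condition on $T_{s,d}\le2m$, an event of probability at least $1/2$. Choose a simple path along which the packet first reaches $d$, and average its unit flow under the conditional law. The resulting flow has length at most $\E[T_{s,d}\mid T_{s,d}\le2m]\le m$. A link can be used only if it appears in a slot $t\le2m$, which has conditional probability at most $4mp_e$. So the congestion is at most $4m$.
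\end{IEEEproof}

Since $\en(\theta)\le\len(\theta)\cng(\theta)$, we have $F_2\le F_\infty+F_\infty^2/4$. Thus giving up reversibility gains at most a square root. The path with $p_e=1/N$ attains this gain, as $F_2=\Theta(N^2)$ and $F_\infty=\Theta(N)$ for its endpoints.

Independent links can be far from the reversible optimum. Take opposite corners of the $n\times n$ grid with $p_e=p\le1/n$. Suppose all links are independent, within and across slots. The packet makes $n$ hops in $t$ slots with probability at most $4^n\binom tnp^n$, so delivery takes $\Omega(n/p)$ slots. On the other hand, $R=\Theta(\log n/p)$, and this order is attained by a flow on shortest paths~\cite[Ch.~9]{lp}. Theorem~\ref{thm:pair} shows that the best reversible time is $\Theta(\log n/p)$, and that the best unrestricted time is $\Theta(1/p)$.

The MEGs above serve one pair of nodes. One reversible MEG can serve all pairs at a polylogarithmic cost.

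\begin{framed}
\begin{theorem}
\label{thm:all}
Fix link probabilities $(p_e)$ on $N\ge2$ nodes, and let $D=\max_{s\ne d}F_2(s,d)$. Over reversible MEGs with these link probabilities,
\begin{equation*}
D/3\le\inf\overline T\le c_1D\log^2N,
\end{equation*}
where $c_1$ is an absolute constant.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The lower bound follows from Theorem~\ref{thm:res}. The upper bound is proved in Appendix~\ref{app:all}.
\end{IEEEproof}

\section{Fastest Reversible Mobility}
\label{sec:rev}
We return to the cell network, where the positions in each slot must be exactly independent and uniform. The following device lets us decide who meets whom without changing this law.

Let $\xi$ be uniform on $[C]^N$, and let $K$ be the number of cells that occur at least twice in $\xi$. Let $M$ be a matching on $[N]$, possibly random. If $|M|\le K$, permute the coordinates of $\xi$ by a fixed rule so that each pair in $M$ shares a cell, and call the result $\xi^M$. If $M$ is empty or $|M|>K$, put $\xi^M=\xi$.

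Draw an independent uniform permutation $\Pi$ of $[N]$ once, and place node $v$ in cell $\xi^M(\Pi(v))$. Given $(M,\xi)$, this placement is a uniformly random rearrangement of $\xi$. It is therefore uniform on $[C]^N$. If the pairs $(M,\xi)$ are IID over slots, we obtain a reversible uniform mobility model with state $(\Pi,M,\xi)$. From now on we condition on $\Pi$ and refer to node $v$ by the label $\Pi(v)$. We always draw $M$ independently of $\xi$.

The number $K_2\le K$ of cells that occur exactly twice satisfies
\begin{gather*}
\E[K_2]=\tbinom N2a_N(1-a_N)^{N-2}\sim N/(2\tau),\\
\E[K_2(K_2-1)]\le\left(N/(2\tau)\right)^2.
\end{gather*}
The second moment method gives, for fixed $\epsilon\in(0,1)$,
\begin{align}
\prob{K\ge1}&=\Omega(N/\tau)&&\text{if }\alpha\ge2,\label{eq:K1}\\
\prob{K\ge\tfrac{(1-\epsilon)N}{2\tau}}&=1-o(1)&&\text{if }1<\alpha<2.\label{eq:K2}
\end{align}

Under IID mobility, half of the flooding time is spent reaching most of the nodes and half reaching the rest. A hub removes the first half. Fix $\epsilon\in(0,1/4)$.

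\begin{framed}
\underline{Hub mobility} ($\alpha\ge2$): In every slot, with probability $\epsilon$ let $M$ be the single pair $\{1,v\}$, with $v$ uniform in $\{2,\dots,N\}$. Otherwise let $M$ be empty.
\end{framed}

For $\alpha<2$ many meetings occur in each slot. The second half can then be shortened as well, by letting whole groups of nodes meet together. Put $k=\lfloor(1-\epsilon)N/(2\tau)\rfloor$. Cover $[N]$ by $g=\lceil N/(2k)\rceil$ \emph{groups} of exactly $2k$ nodes, allowing overlap, and call $\{1,\dots,k\}$ the \emph{core}.

We use the following \emph{tree schedule} on a set of $n$ nodes. Pair the nodes, leaving at most one unpaired. Keep one node of each pair and the unpaired node, and repeat until one node remains. Then list the same matchings again in reverse order. This gives $2\lceil\log_2n\rceil$ matchings with $2(n-1)$ pairs in all. Played in order, they carry a packet from any of the nodes to all of them.

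\begin{framed}
\underline{Group mobility} ($1<\alpha<2$): In every slot choose $M$ in one of three ways.
\begin{enumerate}
\item With probability $\epsilon$, take a uniformly random matching from the tree schedule of the core.
\item With probability $\epsilon$, match the core to a uniformly random set of $k$ nodes outside it.
\item With probability $1-2\epsilon$, take a uniformly random perfect matching of a uniformly random group.
\end{enumerate}
\end{framed}

\begin{framed}
\begin{theorem}
\label{thm:cell_ub}
Let $\alpha>1$. Over reversible uniform mobility models,
\begin{equation*}
\inf\overline T=(\min\{\alpha-1,1\}+o(1))\,\tau\ln N.
\end{equation*}
\end{theorem}
\end{framed}
\begin{IEEEproof}
By Theorem~\ref{thm:cell_lb}, it suffices to show that the two models satisfy
\begin{equation}
\label{eq:goal}
\limsup_{N\to\infty}\frac{\overline T}{\tau\ln N}\le\min\{\alpha-1,1\}+O(\epsilon).
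\end{equation}
Fix any source. We write $O_\epsilon$ when the constant may depend on $\epsilon$.

1) \underline{$\alpha\ge2$}: By~\eqref{eq:K1}, for each $v\ne1$ the event that $M$ is the pair $\{1,v\}$ and $K\ge1$ has probability $\Omega(\epsilon/\tau)$. These events are disjoint. So node $1$ is informed in mean time $O_\epsilon(\tau)$. After that, while more than $\epsilon N$ nodes are uninformed, each slot informs a new node with probability $\Omega(\epsilon^2N/\tau)$. This phase also has mean length $O_\epsilon(\tau)$.

From then on, the slots with empty $M$ ensure that each remaining node is informed in each slot with conditional probability at least
\begin{equation*}
r=(1-\epsilon)\left(1-(1-a_N)^{(1-\epsilon)N}\right)\sim(1-\epsilon)^2/\tau.
\end{equation*}
The last phase exceeds $t$ slots with probability at most $Ne^{-rt}$. Its mean is at most $1+(1+\ln N)/r$, which gives~\eqref{eq:goal}.

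2) \underline{$1<\alpha<2$}: Here $k=\Theta(N^{2-\alpha})$ and $g\sim\tau/(1-\epsilon)$. Call a slot \emph{usable} if $K\ge k$. By~\eqref{eq:K2} this has probability $1-o(1)$, and in a usable slot all pairs of $M$ meet. We proceed in three phases.

First, usable slots of type~2 bring the packet to the core in mean time $O_\epsilon(N/k)=O_\epsilon(\tau)$. Usable slots of type~1 then play the tree schedule, as a subsequence, in mean time $O_\epsilon(\log^2N)$. The core is now informed.

Second, let $\delta=e^{-1/\epsilon^2}$ and wait for $\lceil3N/(\delta k)\rceil$ further usable slots of type~2. This takes mean time $O_\epsilon(\tau)$. One such slot misses a given set of $j$ nodes outside the core with probability at most $(1-k/N)^j$. For $j=\lceil\delta k\rceil$, all these slots miss the set with probability at most $e^{-3k}$. A group has $4^k$ subsets. So, except with probability $g4^ke^{-3k}=o(1)$, every group now has fewer than $\delta k$ uninformed nodes. Suppose this is so.

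Third, say that a group is \emph{activated} when it is chosen in a usable slot of type~3. At each activation, an uninformed member has an uninformed partner with conditional probability at most $\delta k/(2k-1)\le\delta$. Let $J=\lceil2\epsilon^2\ln N\rceil$. The probability that some node stays uninformed through the first $J$ activations of a group containing it is at most $2kg\,\delta^J=O(1/N)$.

A given group is activated with probability $r=(1-2\epsilon-o(1))/g$ in each slot. Its number $Y$ of activations in $t$ slots is binomial, so
\begin{equation*}
\prob{Y<J}\le\epsilon^{-J}\E[\epsilon^Y]\le\epsilon^{-J}e^{-(1-\epsilon)rt}.
\end{equation*}
Hence, except with probability $1/\ln N$, every group is activated $J$ times within
\begin{align*}
t&=\left\lceil\frac{\ln g+J\ln(1/\epsilon)+\ln\ln N}{(1-\epsilon)r}\right\rceil\\
&=(\alpha-1+O(\epsilon)+o(1))\,\tau\ln N
\end{align*}
slots. We end the third phase after these $t$ slots.

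The second and third phases complete the flooding with probability $1-o(1)$, whatever happened before. If they fail, we repeat the argument on the following slots. This multiplies the mean time by $1+o(1)$, and~\eqref{eq:goal} follows.
\end{IEEEproof}

The change in the constant at $\alpha=2$ has a simple meaning. The optimal models wait for the last of about $\min\{\tau,N\}$ groups or single nodes, each of which is served about once in $\tau$ slots. Theorem~\ref{thm:cell_lb} shows that no reversible hidden state can do better.

\section{Cyclic Mobility}
\label{sec:cyclic}
Without reversibility the nodes can be served in turn. Let $k=1$ if $\alpha\ge2$, and $k=\lfloor N/(4\tau)\rfloor$ if $1<\alpha<2$. Split the matchings of the tree schedule on $[N]$, keeping their order, into matchings $M_0,\dots,M_{n-1}$ of size at most $k$. This can be done with $n\le2N/k+2\lceil\log_2N\rceil$.

\begin{framed}
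\underline{Cyclic mobility}: Draw $\Pi$ once, and start a counter $j$ at a uniform value modulo $n$. In every slot:
\begin{enumerate}
\item Draw a new $\xi$, and place the nodes as in Section~\ref{sec:rev} with $M=M_j$.
\item If $K\ge k$, increase $j$ by one at the end of the slot.
\end{enumerate}
\end{framed}

\begin{framed}
\begin{theorem}
\label{thm:cyclic}
Let $\alpha>1$. Cyclic mobility is a uniform mobility model with $\overline T=O(\tau)$. Hence $\inf\overline T=\Theta(\tau)$ over all uniform mobility models.
\end{theorem}
\end{framed}
\begin{IEEEproof}
The triple $(\Pi,j,\xi)$ is a Markov chain for which the uniform law is stationary. Under this law $\Pi$ is independent of $(j,\xi)$, so the placement is uniform on $[C]^N$. The first $2n$ slots with $K\ge k$ contain $M_0,\dots,M_{n-1}$ in order. Thus $\overline T\le2n/\prob{K\ge k}$, which is $O(\tau)$ by~\eqref{eq:K1} and~\eqref{eq:K2}. The lower bound is in Theorem~\ref{thm:cell_lb}.
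\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We asked how fast flooding can be when only the stationary statistics of a network are fixed. For given link probabilities, the best mean delivery time between two nodes is governed by the length and energy of flows under reversibility, and by their length and congestion otherwise. In the cell network with $\alpha>1$, IID mobility is within an explicit constant of the best reversible mobility, and is a factor $\Theta(\log N)$ slower than the best unrestricted mobility.

We do not know how much of the $\log^2N$ factor in Theorem~\ref{thm:all} is necessary. It also remains open to find the best flooding time for a general MEG when the full law of the graph is prescribed.

\appendix

\subsection{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}
We compare the chain with $n$ modified chains, each of which avoids one set. The average of their likelihood ratios is a martingale that stays close to its initial value, which forces some set to remain unvisited.

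Run the chain in continuous time: let $Y(t)=X_{1+\nu(t)}$, where $\nu$ is an independent Poisson process of rate one. The time $T'$ at which $Y$ has visited all the sets has mean $\E[T]-1$. Let $q_i(x)=P(x,A_i)$, and define
\begin{align*}
\Lambda_i(t)&=\int_0^tq_i(Y(u))\,du,\\
L_i(t)&=e^{\Lambda_i(t)}\,\one\{Y\text{ avoids }A_i\text{ on }[0,t]\}.
\end{align*}
The process $L_i$ grows at rate $q_i(Y)L_i$ and drops to zero at rate $q_i(Y)$. So it is a martingale.

Let $\mathbb Q_i$ be the law of the chain on $A_i^c$ with jump rates $P(x,y)$ for $x,y\notin A_i$, started from $\pi(\cdot\mid A_i^c)$. By detailed balance, this chain is stationary and reversible. Its total jump rate at $x$, counting jumps from $x$ to itself, is $1-q_i(x)$. Comparing path densities gives
\begin{equation}
\label{eq:change}
\E[L_i(t)\Phi]=\pi(A_i^c)\,\E_{\mathbb Q_i}[\Phi]
\end{equation}
for every nonnegative function $\Phi$ of the path on $[0,t]$. In particular, for every set $B$ of states,
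\begin{equation}
\label{eq:rate}
\E[L_i(t)P(Y(t),B)]=\sum_{x\notin A_i}\pi(x)P(x,B)\le\pi(B).
\end{equation}
Put $m=\ell-6\ln\ell>0$ and $\beta=p/\ell^2$. Let $\zeta$ be an independent exponential time of rate $\beta$.

\emph{Step 1: The law of $\Lambda_i(\zeta)$ under $\mathbb Q_i$.} Let $-\mathcal L$ be the generator of $\mathbb Q_i$. We work in $L^2(\pi(\cdot\mid A_i^c))$ and regard $q_i$ as a multiplication operator. The operator $S=\beta I+\mathcal L$ is self-adjoint and positive definite, and $S\one=\beta\one$. For $z\ge0$, the Feynman--Kac formula gives
\begin{align*}
\E_{\mathbb Q_i}[e^{-z\Lambda_i(\zeta)}]&=\beta\ip{\one}{(S+zq_i)^{-1}\one}\\
&=\ip{\one}{(I+zS^{-1/2}q_iS^{-1/2})^{-1}\one}\\
&=\sum_k\frac{w_k}{1+z\lambda_k}.
\end{align*}
Here the $\lambda_k\ge0$ are the eigenvalues of $S^{-1/2}q_iS^{-1/2}$, and the weights $w_k\ge0$ sum to one. So $\Lambda_i(\zeta)$ is a mixture of exponential variables with means $\lambda_k$, where mean zero denotes the constant zero. By~\eqref{eq:change} and~\eqref{eq:rate}, its mean $\sum_kw_k\lambda_k$ is at most $p/((1-p)\beta)$.

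We have $1-e^{-m/\lambda}\ge m/(m+\lambda)$, and the right side is convex in $\lambda\geq0$. Jensen's inequality gives
\begin{equation}
\label{eq:hazard}
\mathbb Q_i[\Lambda_i(\zeta)<m]\ge\frac{m}{m+\ell^2/(1-p)}\ge\frac{(1-p)m}{m+\ell^2}.
\end{equation}

\emph{Step 2: A variance bound.} Let $\sigma_i$ be the first time that $\Lambda_i$ reaches $m$, and let
\begin{equation*}
Z(t)=\frac1n\sum_iL_i(t\wedge\sigma_i).
\end{equation*}
This is a bounded martingale of finite variation, and $Z(0)\le1$. The process $L_i(t\wedge\sigma_i)$ jumps only when $Y$ jumps into $A_i$, and then by at most $\min\{e^m,L_i(t-)\}$. The quadratic variation of $Z$ is the sum of its squared jumps. Therefore
\begin{align*}
&\E[(Z(t)-Z(0))^2]\\
&\quad\le\frac{e^m}{n^2}\sum_{i,j}\int_0^t\E[L_i(u)P(Y(u),A_i\cap A_j)]\,du\\
&\quad\le t\,pe^{m-\ell}=t\,p\,\ell^{-6},
\end{align*}
where we used~\eqref{eq:rate}. Averaging over $t=\zeta$ and applying Cauchy--Schwarz gives $\E|Z(\zeta)-Z(0)|\le\ell^{-2}$.

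\emph{Step 3: Conclusion.} Let
\begin{equation*}
W=\frac1n\sum_iL_i(\zeta)\,\one\{\Lambda_i(\zeta)<m\}.
\end{equation*}
Then $W\le Z(\zeta)$, and $W=0$ unless $T'>\zeta$. Hence
\begin{equation*}
W\le\one\{T'>\zeta\}+|Z(\zeta)-Z(0)|.
\end{equation*}
Take expectations, and use~\eqref{eq:change},~\eqref{eq:hazard}, and $\prob{T'>\zeta}\le\beta\,\E[T']$. We obtain
\begin{equation*}
\frac{(1-p)^2m}{m+\ell^2}\le\frac{p\,\E[T]+1}{\ell^2}.
\end{equation*}
Since $m\le\ell$, we have $m\ell^2/(m+\ell^2)\ge m-1$, and the lemma follows.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:all}}
\label{app:all}
Let $J=\lceil\log_{4/3}N\rceil$ and $b=36JD$. Call a vector $q=(q_e)$ with entries in $[0,1]$ a \emph{backbone} if every two nodes are joined by a simple path on which
\begin{equation*}
\max_e1/q_e\le b\quad\text{and}\quad\sum_e1/q_e\le2Jb.
\end{equation*}

\emph{Step 1: Backbones flood quickly.} Let each link $e$ appear independently in every slot with probability $q_e$. Then $T_{s,d}$ is at most a sum of independent geometric variables along such a path. A geometric variable $Y$ with parameter $q_e$ satisfies $\E[e^{\lambda Y}]\le(1-\lambda/q_e)^{-1}\le e^{2\lambda/q_e}$ for $0\le\lambda\le q_e/2$. So $\E[e^{T_{s,d}/(2b)}]\le e^{2J}$. Summing over $d$ and applying Jensen's inequality gives, for every $s$,
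\begin{equation}
\label{eq:backbone}
\E[T_s]\le2b(\ln N+2J)=O(D\log^2N).
\end{equation}

\emph{Step 2: Cheap backbones exist.} Let $\gamma_e\ge0$ be prices with $\sum_e\gamma_ep_e=1$. We construct a backbone with $\sum_e\gamma_eq_e\le1$.

For $x,y\ge0$ we have $xy\le x+x^2/p_e+p_e(y-1)_+^2/4$. Apply this with $x=|\theta_e|$ and $y=|\nabla f(e)|$, where $\theta$ attains $F_2(u,v)$, and sum over $e$. For every $f$ and all nodes $u,v$, this gives
\begin{equation}
\label{eq:test}
f(v)-f(u)\le D+\frac14\sum_ep_e(|\nabla f(e)|-1)_+^2.
\end{equation}

We keep a set $U$ of terminals, initially $[N]$, and shrink it in rounds. In a round with $k=|U|\ge2$, give each link the length $w_e=1+\sqrt{kD\gamma_e}$. For $u\in U$, let $2\rho_u$ be the $w$-distance from $u$ to the nearest other terminal. The open balls with centers $u$ and radii $\rho_u$ are disjoint.

The function $f_u=\min\{\dist_w(u,\cdot),\rho_u\}$ is zero at $u$ and equals $\rho_u$ at the other terminals. It satisfies $(|\nabla f_u(e)|-1)_+^2\le kD\gamma_e$. Moreover, $\nabla f_u(e)=0$ unless $e$ has an endpoint in the ball of $u$, which happens for at most two terminals $u$. Summing~\eqref{eq:test} over $u\in U$ gives
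\begin{equation*}
\sum_{u\in U}\rho_u\le kD+\tfrac14\cdot2kD=\tfrac32kD.
\end{equation*}
So at least $k/2$ terminals have $\rho_u\le3D$. Join each of them to another terminal by a path of $w$-length at most $6D$. Since $\gamma_e/w_e\le w_e/(kD)$, the sum of $\gamma_e/w_e$ over all these paths is at most $6$.

The joined pairs form a graph on $U$ with at least $k/2$ non-isolated vertices. Properly two-color a spanning forest of these vertices, and remove the larger color class from $U$. At least $k/4$ terminals are removed, and each of them is joined to one that remains. After at most $J$ rounds a single terminal is left.

Let $q_e$ be the largest value of $1/(6Jw_e)$ over the rounds that used $e$, and let $q_e=0$ if no round did. Then $q_e\le1$ and $\sum_e\gamma_eq_e\le1$. Each chosen path has $\sum_e1/q_e\le36JD=b$, and every node reaches the last terminal through at most $J$ chosen paths. Concatenating two such routes and erasing loops shows that $q$ is a backbone.

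\emph{Step 3: Averaging.} The set of backbones is compact. Suppose that its convex hull is disjoint from $\{x:x_e\le p_e\text{ for all }e\}$. By separation there is a nonzero $\gamma\ge0$ with $\sum_e\gamma_eq_e>\sum_e\gamma_ep_e$ for every backbone $q$. After rescaling $\gamma$, this contradicts Step~2.

Hence there is a random backbone $q$, taking finitely many values, with $\E[q_e]\le p_e$ for all $e$. Draw it once and run the dynamics of Step~1. This MEG is reversible, has link probabilities at most $p_e$, and satisfies~\eqref{eq:backbone}.

\subsection{Flooding Time under IID Mobility when $\alpha>1$}
\label{app:iid}
Let $\phi(h)=\sum_{j=h}^{N-1}1/(a_Nj(N-j))$. Then $\phi(N)=0$ and $\phi(1)=2\tau\sum_{j<N}1/j$. Suppose that $h<N$ nodes are informed, and put $n=N-h$ and $u=a_Nh\le1/\tau$. Given the cells of the informed nodes, the number $Z$ of newly informed nodes is $\mathrm{Bin}(n,U)$, where $U\le u$ and $\E[U]=1-(1-a_N)^h\ge u(1-u)$. In this slot $\phi$ decreases by
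\begin{equation*}
V=\sum_{0\le i<Z}\frac1{a_N(h+i)(n-i)}.
\end{equation*}

For an upper bound, note that
\begin{equation*}
\E\Big[\sum_{0\le i<Z}\frac1{n-i}\ \Big|\ U\Big]=\sum_{j=1}^n\frac{U^j}{j},
\end{equation*}
since both sides vanish at $U=0$ and have derivative $(1-U^n)/(1-U)$. Thus $\E[V]\le1/(1-u)$.

For a lower bound, use $V\ge(un)^{-1}\sum_{0\le i<Z}(1-i/h)$ and $\E[Z(Z-1)]\le n^2u^2$. These give $\E[V]\ge1-u-a_Nn/2$.

So $\E[V]=1+O(1/\tau)$, uniformly in $h$. By optional stopping,
\begin{equation*}
\E[T_s]=(1+O(1/\tau))\,\phi(1)=(2+o(1))\,\tau\ln N.
\end{equation*}

\begin{thebibliography}{99}
\bibitem{neely} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{talak} R.~Talak, S.~Karaman, and E.~Modiano, ``Capacity and delay scaling for broadcast transmission in highly mobile wireless networks,'' in \emph{Proc. ACM MobiHoc}, 2017. arXiv:1701.04130.
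\bibitem{cmps} A.~Clementi, A.~Monti, F.~Pasquale, and R.~Silvestri, ``Information spreading in stationary Markovian evolving graphs,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~22, pp.~1425--1432, 2011.
\bibitem{cst} A.~Clementi, R.~Silvestri, and L.~Trevisan, ``Information spreading in dynamic graphs,'' arXiv:1111.0583, 2011.
\bibitem{bonasorte} V.~Bonasorte, ``Rumors on evolving graphs through stationary times,'' arXiv:2506.04386, 2025.
\bibitem{ciullo} D.~Ciullo, V.~Martina, M.~Garetto, and E.~Leonardi, ``Impact of correlated mobility on delay-throughput performance in mobile ad hoc networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~19, 2011.
\bibitem{lpp} R.~Lyons, R.~Pemantle, and Y.~Peres, ``Resistance bounds for first-passage percolation and maximum flow,'' \emph{J. Combin. Theory Ser. A}, vol.~86, 1999.
\bibitem{chandra} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' in \emph{Proc. ACM STOC}, 1989.
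\bibitem{aldous} D.~J. Aldous, ``Lower bounds for covering times for reversible Markov chains and random walks on graphs,'' \emph{J. Theoret. Probab.}, vol.~2, pp.~91--100, 1989.
\bibitem{af} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.
\bibitem{janson} S.~Janson, ``One, two and three times $\log n/n$ for paths in a complete graph with random weights,'' \emph{Combin. Probab. Comput.}, vol.~8, 1999.
\bibitem{bdx} S.~Boyd, P.~Diaconis, and L.~Xiao, ``Fastest mixing Markov chain on a graph,'' \emph{SIAM Review}, vol.~46, 2004.
\bibitem{dhn} P.~Diaconis, S.~Holmes, and R.~M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{clp} F.~Chen, L.~Lov\'asz, and I.~Pak, ``Lifting Markov chains to speed up mixing,'' in \emph{Proc. ACM STOC}, 1999.
\bibitem{ff} L.~R. Ford and D.~R. Fulkerson, ``Constructing maximal dynamic flows from static flows,'' \emph{Oper. Res.}, vol.~6, 1958.
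\bibitem{marathe} M.~V. Marathe, R.~Ravi, R.~Sundaram, S.~S. Ravi, D.~J. Rosenkrantz, and H.~B. Hunt~III, ``Bicriteria network design problems,'' \emph{J. Algorithms}, vol.~28, 1998.
\bibitem{lp} D.~A. Levin and Y.~Peres, \emph{Markov Chains and Mixing Times}, 2nd~ed. American Mathematical Society, 2017.
\end{thebibliography}

\end{document}
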